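# A Dichotomy for Query Answering under Acyclic Pair-Preserving Matching Dependencies, and Its Extension to Cycles over Two Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching dependencies (MDs) prescribe which values of a database must be identified during entity resolution. A resolved answer to a query holds in every outcome of this process that changes as few values as possible. For acyclic pair-preserving sets of MDs, Bertossi and Gardezi gave a sufficient condition for resolved query answering to be NP-hard. We determine the exact boundary and the exact complexity. If such a set passes a simple closure test, it has the same minimal outcomes as a non-interacting set, and quantifier-free conjunctive queries, among others, are tractable. Otherwise, the problem is $\Theta_2^p$-complete for every constant-free conjunctive query that returns a whole tuple of a relation under resolution. For MDs between two distinct relations, the same test separates tractability from $\Theta_2^p$-hardness even in the presence of cycles, provided no MD updates an attribute that it tests. One fixed set of this kind is PSPACE-complete. Similarities need not be transitive. The lower bounds assume an efficiently generated infinite set of dissimilar values; the upper bounds assume polynomial-time similarities and update values of polynomial length.

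## 1 Introduction

When one real-world object is recorded several times in a database, its records have to be recognized and merged. This task is known as *entity resolution*. *Matching dependencies* (MDs) [4] describe it by rules: if two tuples are similar on some attributes, they must be given a common value on others. The rules leave that value open, so a database can be cleaned in many ways. The *resolved answers* to a query are those that survive every cleaning with a minimum number of changes [7].

**Example 1.** Let $R$ and $S$ be two customer lists, with the MDs

$$R[\mathit{Email}]\approx S[\mathit{Email}]\to R[\mathit{Phone}]\doteq S[\mathit{Phone}],$$

$$R[\mathit{Phone}]\approx S[\mathit{Phone}]\to R[\mathit{Addr}]\doteq S[\mathit{Addr}].$$

The phone numbers chosen when the first MD is enforced decide where the second applies. If the second MD also required similar e-mails, these choices would not matter: all tuples with similar e-mails would end up with the same phone number, and hence the same address. □

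Bertossi and Gardezi [2, 3] studied when such interaction makes resolved query answering intractable. They state a dichotomy for pairs of MDs with transitive similarities. For sets of any size, their main theorem [2, Theorem 3] gives a sufficient condition for NP-hardness, called *non-inclusiveness*, for acyclic *pair-preserving* sets. These are the sets in which each attribute is always compared with the same partner. The upper bound reported in [3] is $\Pi_2^p$, and membership in NP is left open there.

We show that the distinction in Example 1 accounts for all hardness in this class. Call a set *reducible* if its MDs already imply the MDs obtained by deleting all tests on updatable attributes. Under the assumptions on similarities and values in Section 2, we prove the following for pair-preserving sets.

1. A reducible set has the same minimal cleanings as a non-interacting set, which gives polynomial-time algorithms for a class of queries (Theorem 1).
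2. An irreducible acyclic set is $\Theta_2^p$-complete for every constant-free conjunctive query that returns a whole tuple of one of its relations (Theorem 2). Non-inclusiveness is a proper special case of irreducibility.
3. For MDs between two distinct relations, the lower bound does not need acyclicity. It suffices that no MD updates an attribute that it tests (Theorem 2).
4. With cycles, the data complexity can be as high as PSPACE (Theorem 3).

All proofs are in the appendix.

## 2 Preliminaries

An MD over predicates $R$ and $S$ has the form

$$\bigwedge_i R[A_i]\approx S[B_i]\ \to\ \bigwedge_k R[C_k]\doteq S[E_k],$$

with both sides non-empty. Similarity relations are reflexive and symmetric. Tuples carry identifiers, and a *position* is a pair consisting of an identifier and an attribute. As in [2], all MDs of a set $M$ use the same $R$ and $S$. The schema may have other predicates.

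Throughout, $M$ is *pair-preserving*: each attribute occurring in $M$ has exactly one partner with which it is compared or matched. We give partners the same name, and each such pair has one similarity relation. We allow $R=S$, in which case each attribute is required to be its own partner.

An MD can then be written $X\to Y$, for sets of attributes $X$ and $Y$. We split it into *rules* $X\to A$, for $A\in Y$, with *body* $X$ and *head* $A$. Let $\mathcal A$ be the set of attributes in $M$. Heads are called *changeable*, and $U$ is the set of the other attributes in $\mathcal A$. A set $Z\subseteq\mathcal A$ is *closed* if it contains the head of each rule whose body it contains. We write $Z^+$ for the least closed superset of $Z$.

The *attribute graph* has an arc from each body attribute of a rule to its head. $M$ is *acyclic* if this graph is, which is equivalent to acyclicity of the MD graph of [2]. $M$ is *loop-free* if no rule has its head in its body. It is *non-interacting* if all bodies are contained in $U$.

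We use the semantics of [7], stated in terms of connected components. In an instance $D$, an $R$-tuple and an $S$-tuple are *linked for $A$* if they are similar on the whole body of some rule with head $A$. The connected components of this relation are the *$A$-blocks*. An $A$-block is *mixed* if its tuples do not all have the same $A$-value. The modifiable positions of [7] are exactly the $A$-positions of mixed $A$-blocks.

A *chase step* acts on all attributes at once. It gives each mixed $A$-block an arbitrary common $A$-value, and changes nothing else. An instance without mixed blocks is *stable*. A *resolved instance* of $D$ is a stable instance reachable from $D$ by chase steps. Its *cost* is the number of positions in which it differs from $D$. Those of least cost are the *minimally resolved instances* (MRIs), and they form the set $\mathit{MinRes}(D,M)$. For a fixed conjunctive query $\mathcal Q$, we study

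$$\mathit{RA}(\mathcal Q,M)=\{(D,\bar a)\mid D'\models\mathcal Q[\bar a]\text{ for all }D'\in \mathit{MinRes}(D,M)\}.$$

We take all attributes to share one domain, and make two assumptions.

- *For lower bounds:* there is an infinite set $\Omega$ of values that are pairwise dissimilar under the relations in $M$, as in [2, 3], and $n$ of them can be produced in time polynomial in $n$.
- *For upper bounds:* similarity is decidable in polynomial time, and update values have length polynomial in $|D|$, as in Theorem 3 of the preliminary version of [7]. For equality the length bound is immaterial, because new values can be renamed.

The class $\Theta_2^p=\mathrm P^{\mathrm{NP}[\log]}$ consists of the problems solvable in polynomial time with logarithmically many NP queries.

Resolved answers resemble consistent answers [1], which are $\Theta_2^p$-complete for ground atomic queries under denial constraints and cardinality repairs [11]. Minimizing value changes under functional dependencies is also related. Kolahi and Lakshmanan [10] proved it NP-hard for $\{A\to B,B\to C\}$, and Kimelfeld and Livshits [9] classified all unary sets. There any position may be changed, whereas here a cleaning must be reachable by the chase. The boundaries differ: $\{A\to B,\ C\to B\}$ is hard in [9], but is non-interacting here.

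## 3 Tractability and Reduction to Non-Interacting MDs

For a non-interacting set, the MRIs are obtained by choosing a most frequent value in each block [5, 7]. The next definition identifies sets whose interaction is only apparent.

**Definition 1.** $M$ is *reducible* if $A\in (X\cap U)^+$ for every rule $X\to A$ of $M$, and *irreducible* otherwise. For reducible $M$, let $M^\circ$ be the non-interacting set of all the rules $(X\cap U)\to A$. □

The test takes time polynomial in $|M|$. The bodies in $M^\circ$ are non-empty, because $\emptyset$ is closed.

**Example 2.** The set $\{A\to B,\ AB\to C\}$ is reducible, with $M^\circ=\{A\to B,\ A\to C\}$. The sets $\{A\to B,\ B\to C\}$ and $\{A\to B,\ B\to A\}$ are irreducible. □

A conjunctive query is in UJCQ [6] if each existential variable under a changeable attribute occurs only once. The *components* of a query are the classes of atoms connected through shared existential variables.

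**Definition 2.** A UJCQ query is *simple* if, in each component and for each changeable attribute $A$, at most one distinct constant or free variable appears under $A$. □

Quantifier-free conjunctive queries are simple. So are UJCQ queries with only one atom over $R$ or $S$.

**Theorem 1.** *Let $M$ be pair-preserving and reducible. For every $D$, the MRIs are exactly the instances obtained by giving each block of $M^\circ$ in $D$ one of its most frequent values. In particular, $\mathit{MinRes}(D,M)=\mathit{MinRes}(D,M^\circ)$. The problem $\mathit{RA}(\mathcal Q,M)$ is in coNP for every conjunctive query, and in PTIME for every simple one.* □

Following [2], a *free occurrence* is an atom over $R$ or $S$ all of whose arguments are free variables. CHAQ is the class of UJCQ queries that have one. Polynomial time is reported in [2, 6] for all UJCQ queries under non-interacting sets. Unless P = NP, that class is too large.

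**Proposition 1.** *Let $M$ be non-empty, pair-preserving and reducible, and let the schema have a further predicate of arity six. Then $\mathit{RA}(\mathcal Q,M)$ is coNP-complete for some constant-free CHAQ query $\mathcal Q$.* □

## 4 Intractability of Resolved Query Answering

Our main result says that, in the two classes of sets below, every failure of reducibility causes hardness.

**Theorem 2.** *Let $M$ be pair-preserving and irreducible. Assume that $M$ is acyclic, or that $M$ is loop-free and $R\neq S$. Let $\mathcal Q$ be a constant-free conjunctive query with a free occurrence. Then $\mathit{RA}(\mathcal Q,M)$ is $\Theta_2^p$-hard. If $M$ is acyclic, it is $\Theta_2^p$-complete.* □

**Corollary 1 (dichotomy).** *Let $M$ be pair-preserving, and either acyclic, or loop-free with $R\ne S$. Let $\mathcal Q$ be a simple constant-free CHAQ query, such as $R(\bar x)$. If $M$ is reducible, $\mathit{RA}(\mathcal Q,M)$ is in PTIME. Otherwise it is $\Theta_2^p$-hard, and $\Theta_2^p$-complete when $M$ is acyclic.* □

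In particular, the hard cases lie in neither NP nor coNP, unless NP = coNP.

The proof of Theorem 2 fixes the values of a maximal set of attributes that still leaves reducibility violated. What remains has a rigid form, in which minimum vertex covers can be encoded. The lower bound also holds if different MDs use different similarity relations on the same attribute, since its proof uses only reflexivity and the set $\Omega$.

Constants cannot be allowed without restriction. With $R=S$ and $M=\{A\to B,B\to C\}$, the query $R(x,y,z)\wedge R(a,b,c)\wedge R(a,b',c)$, where $b\ne b'$ are constants, is false in every stable instance.

We now compare Theorem 2 with [2, Theorem 3]. There, an attribute is *non-inclusive* wrt. $M'\subseteq M$ if each MD outside $M'$ that updates it tests some attribute that is non-inclusive wrt. $M'$ and is not tested in $M'$. Unchangeable attributes satisfy this vacuously. That theorem assumes MDs $m_1,m_2$ and attributes $B\in \mathit{RHS}(m_1)\cap \mathit{LHS}(m_2)$ and $C\in \mathit{RHS}(m_2)$ such that

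- (a) $C$ is non-inclusive wrt. $\{m_1,m_2\}$, and
- (b) $B$ is non-inclusive wrt. $\{m_2\}$.

**Proposition 2.** *An acyclic pair-preserving set satisfying (a) and (b) is irreducible.* □

**Example 3.** The converse fails for $\{AF\to B,\ B\to C,\ A\to C\}$. The only candidates for $m_1,m_2$ are the first two MDs, and the third violates (a). The rule $B\to C$ makes the set irreducible, so Theorem 2 applies. □

Earlier work found that cycles tend to make the problem easier [3, 6, 7]. Theorem 2 shows that this does not hold between two distinct relations. In particular, the tractability reported there for simple cycles does not extend to $R\ne S$, unless P = NP.

**Example 4.** Let $M=\{A\to B,B\to A\}$, with equality as similarity, and take

$$R=\{(a,b_1),(a,b_2)\},\qquad S=\{(a_1,b_1),(a_2,b_2)\}.$$

The tuples are merged in two pairs, and $a$ is a most frequent $A$-value in both. Choosing it in both makes all four tuples linked for $B$. Thus the two choices are not independent. □

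Cycles can in fact raise the complexity as far as possible.

**Theorem 3.** *$\mathit{RA}(\mathcal Q,M)$ is in PSPACE for every pair-preserving $M$ and conjunctive query $\mathcal Q$. There is a loop-free pair-preserving set $M$ of ten MDs, with $R\ne S$ and equality as the only similarity, for which $\mathit{RA}(R(\bar x),M)$ is PSPACE-complete.* □

The hypotheses of Theorem 2 cannot simply be dropped. With equality, the loop $A\to A$ is irreducible but never changes anything. With $R=S$, the cycle $\{A\to B,B\to A\}$ is irreducible but tractable for $R(\bar x)$ [7]. We leave open the classification of sets with loops and of cyclic sets over one predicate. We also do not treat sets that are not pair-preserving, some of which are covered by the results on pairs in [2, 3].

## References

1. M. Arenas, L. Bertossi, J. Chomicki. Consistent query answers in inconsistent databases. PODS 1999.
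2. L. Bertossi, J. Gardezi. On the complexity of query answering under matching dependencies for entity resolution. AMW 2013. arXiv:1304.7854.
3. L. Bertossi, J. Gardezi. Tractable vs. intractable cases of matching dependencies for query answering under entity resolution. arXiv:1309.1884, 2013.
4. W. Fan, X. Jia, J. Li, S. Ma. Reasoning about record matching rules. PVLDB 2(1), 2009.
5. J. Gardezi, L. Bertossi. Query answering under matching dependencies for data cleaning: complexity and algorithms. arXiv:1112.5908, 2011.
6. J. Gardezi, L. Bertossi. Tractable cases of clean query answering under entity resolution via matching dependencies. SUM 2012.
7. J. Gardezi, L. Bertossi, I. Kiringa. Matching dependencies: semantics and query answering. Frontiers of Computer Science 6(3), 2012. Preliminary version: arXiv:1008.4627.
8. E. Hemaspaandra, H. Spakowski, J. Vogel. The complexity of Kemeny elections. Theoretical Computer Science 349(3), 2005.
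9. B. Kimelfeld, E. Livshits. Optimal repairs for unary functional dependencies: resolving the case of updates. arXiv:2608.15328, 2026.
10. S. Kolahi, L. V. S. Lakshmanan. On approximating optimum repairs for functional dependency violations. ICDT 2009.
11. A. Lopatenko, L. Bertossi. Complexity of consistent query answering in databases under cardinality-based and incremental repair semantics. ICDT 2007. Numbering as in arXiv:cs/0604002.
12. A. Schaerf. On the complexity of the instance checking problem in concept languages with existential quantification. Journal of Intelligent Information Systems 2(3), 1993.

## Appendix: Proofs

We use three immediate consequences of the semantics.

- **(F1)** In a stable instance, the attributes of $\mathcal A$ on which an $R$-tuple and an $S$-tuple are equal form a closed set. So do those on which they are similar.
- **(F2)** A step may always give a block, mixed or not, a value that already occurs in it.
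- **(F3)** Fix a *target* instance $D^*$. Suppose we chase $D$ by giving each mixed block its value in $D^*$, and that $D^*$ is constant on every mixed block we meet. Then a position that holds its target value keeps it, and each step increases the number of such positions. Hence this chase terminates. We call it *steering* towards $D^*$.

### A.1 Proof of Theorem 1

Call the blocks of $M^\circ$ *static*. They depend only on $U$, so the chase does not alter them. Every block of $M$ lies inside a static block for the same attribute.

Let $D'$ be a resolved instance, and let $r,s$ be linked by the rule $(X\cap U)\to A$ of $M^\circ$. By (F1), they are similar in $D'$ on $(X\cap U)^+$. This set contains $A$, and $A\notin U$, so it contains the body of a rule with head $A$. Stability gives $r[A]=s[A]$. Thus $D'$ is constant on every static block. Among the instances that have this property and differ from $D$ only on changeable attributes, the cheapest are those described in the theorem.

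Conversely, let $D^*$ be one of the described instances. We can steer towards $D^*$, since it is constant on static blocks. The result is resolved, and so is constant on static blocks too. Each static block has a position that held its target value in $D$, and this position keeps it. Hence the result is $D^*$. This proves the description of the MRIs. The same description applies to $M^\circ$, which is itself reducible.

For the coNP bound, guess a most frequent value in each static block and check that $\mathcal Q[\bar a]$ fails.

Now let $\mathcal Q$ be simple. Then $\mathcal Q[\bar a]$ holds in all MRIs iff each of its components does. A component asks for at most one specific value $v_A$ under each changeable attribute $A$. Build an MRI $D^*$ that avoids $v_A$ in every static $A$-block that has another most frequent value. If the component fails in $D^*$, reject.

Otherwise, consider a match in $D^*$. Each changeable position matched with $v_A$ lies in a block where $v_A$ is the only most frequent value. All other changeable positions in the match correspond to existential variables that occur once. So the same tuples give a match in every MRI. □

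### A.2 Proof of Proposition 1

We reduce from unsatisfiability of 3-CNF formulas, padding clauses to a fixed sign pattern as in [12]. Fix a changeable $A$ and some $F\in U$.

For each propositional variable $x$, viewed as an element of $\Omega$, create an $R$-tuple and an $S$-tuple. They have value $x$ everywhere except under $A$, where they have $0$ and $1$, respectively. Add such pairs for two symbols $\top$ and $\bot$, with both $A$-values $1$ for $\top$ and both $0$ for $\bot$. By Theorem 1, the MRIs correspond to the truth assignments.

Using $\bot$ and $\top$, pad each clause to the form $x_1\vee x_2\vee x_3\vee\neg x_4\vee\neg x_5\vee\neg x_6$. Store $(x_1,\dots,x_6)$ in the extra predicate $\mathit{Cl}$. Let $\rho(x,u)$ be an $R$-atom with $x$ under $F$, $u$ under $A$, and fresh existential variables elsewhere. The query

$$\mathcal Q(\bar y,u,w):\ R(\bar y)\wedge\exists x_1\dots x_6\Big(\mathit{Cl}(x_1,\dots,x_6)\wedge\bigwedge_{i\le3}\rho(x_i,u)\wedge\bigwedge_{i>3}\rho(x_i,w)\Big)$$

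is in CHAQ. Take $\bar y$ to be the $R$-tuple of $\top$, $u=0$ and $w=1$. The query then holds in an MRI iff the corresponding assignment falsifies a clause. Membership in coNP is part of Theorem 1. □

### A.3 The structure of irreducible sets

**Lemma 1.** *Let $M$ be loop-free and irreducible. Then $\mathcal A$ has a partition into sets $K,G,H$, where $K$ and $G$ may be empty, and there are distinct $B,C\in H$ such that:*

- **(P1)** *$K$ and $K\cup H$ are closed, and all attributes in $H$ are changeable.*
- **(P2)** *$C\in(K\cup\{B\})^+$.*
- **(P3)** *$(K\cup G\cup\{A\})^+=\mathcal A$ for every $A\in H$.*
- **(P4)** *If $M$ is acyclic, then $H=\{B,C\}$, and every rule with head $B$ has a body attribute in $G$. Moreover, there are rules $X_1\to B$ and $X_2\to C$ with $X_1\subseteq K\cup G$ and $X_2\subseteq K\cup\{B\}$.*

*Proof.* Call a closed set $K$ *deficient* if some rule $X\to A$ has $X\cap U\subseteq K$ and $A\notin K$. By irreducibility, some set $(X\cap U)^+$ is deficient. Let $K$ be a maximal deficient set, and let $H_0$ be the set of heads of all rules that witness its deficiency. Put $W=\mathcal A\setminus(K\cup U)$, so that $\emptyset\ne H_0\subseteq W$. We make two observations.

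(α) If $H_0\subseteq N\subseteq W$, then $K\cup N$ is closed. Indeed, a rule with body $X\subseteq K\cup N$ has $X\cap U\subseteq K$, so its head is in $K\cup H_0$.

(β) If $A\in\mathcal A\setminus K$, then $H_0\subseteq(K\cup\{A\})^+$. Otherwise this closure would be a larger deficient set.

In both cases below, $G=\mathcal A\setminus(K\cup H)$.

*Case 1: $|H_0|\ge2$.* Take $H=H_0$ and any distinct $B,C\in H$. Then (α) gives (P1), and (β) gives (P2) and (P3). This case does not arise for acyclic $M$. To see this, note that $K$ together with the attributes reachable from $B$ in the attribute graph is closed. So (β) makes $C$ reachable from $B$, and by symmetry $B$ is reachable from $C$.

*Case 2: $H_0=\{C\}$.* The body of a witnessing rule is not contained in $K$, because $K$ is closed. It therefore has an attribute in $W$, which differs from $C$ by loop-freeness. Choose $B\in W\setminus\{C\}$. If $M$ is acyclic, choose a $B\in W$ with no in-neighbour in $W$; it differs from $C$, which has one.

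Put $H=\{B,C\}$. Again (α) gives (P1), and (β) gives (P2), which implies (P3) for $A=B$. For $A=C$, we have $K\cup G\cup\{C\}=\mathcal A\setminus\{B\}$, and this set contains the body of any rule with head $B$.

It remains to prove (P4). Since $B\notin K\cup H_0$, every rule with head $B$ has a body attribute in $U\setminus K\subseteq G$. By the choice of $B$, its body lies in $K\cup U\subseteq K\cup G$. Finally, $K\cup\{B\}$ is not closed, by (P2), while $K\cup\{B,C\}$ is. This gives the rule $X_2\to C$. □

### A.4 Proof of Theorem 2: the common part of the reductions

We use the following known result.

> Given a graph $(V,E)$ and $v_0\in V$, it is $\Theta_2^p$-hard to decide whether $v_0$ belongs to every maximum independent set, that is, to no minimum vertex cover [11, Proposition 4]; see also [8].

A related covering problem was used for NP-hardness in [5]. Let $n=|V|$. By adding a disjoint edge, we may assume $E\neq\emptyset$.

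Take $K,G,H,B,C$ from Lemma 1. All values below come from $\Omega$, and one of them is called $o$. The tuples of $R$ and $S$ are divided into *groups*, with distinct names. Each tuple has the name of its group under every attribute in $G$. It has $o$ under $K$ and under the attributes outside $\mathcal A$. Every other predicate contains just $(o,\dots,o)$.

**Lemma 2.** *In any chase of such an instance, only attributes in $H$ change. If a rule with head in $H$ links tuples from different groups, then its body has an attribute in $H$.*

*Proof.* We use induction on the number of steps. Blocks for attributes in $K$ are not mixed, since these columns are constant. By (P1), a rule with head in $G$ has a body attribute in $G$. It therefore links only tuples of the same group, so blocks for attributes in $G$ are not mixed either. A rule with head in $H$ has a body attribute outside $K$, again by (P1). If the rule links different groups, that attribute is not in $G$. □

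We will construct $D$ in polynomial time so that:

- **(I)** If $v_0$ is in no minimum vertex cover, every MRI contains $(o,\dots,o)$ in both $R$ and $S$.
- **(II)** Otherwise, some MRI contains $(o,\dots,o)$ in neither $R$ nor $S$.

This suffices for the lower bound. In case (I), mapping all variables of $\mathcal Q$ to $o$ shows that $(o,\dots,o)$ is a resolved answer. In case (II), the free occurrence shows that it is not.

### A.5 The reduction for $R\neq S$ and loop-free $M$

A group is specified by a non-empty list of *votes* $(A_1,u_1),\dots,(A_k,u_k)$, where $A_j\in H$ and $u_j$ is a value. It has *private* values $p_1,\dots,p_k$, used nowhere else, and the following tuples:

- for $j\le k$, an $S$-tuple $s_j$ with $p_j$ under all of $H$;
- for $j\le k$, an $R$-tuple $r_j$ with $u_j$ under $A_j$ and $p_j$ under the rest of $H$;
- for $j<k$, an $R$-tuple $\ell_j$ with $p_j$ under $B$ and $p_{j+1}$ under the rest of $H$.

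A private value occurs at most three times in each column.

Choose distinct values $a_v,c_v$ for $v\in V$, with $a_{v_0}=o$, and let $N=4n+4$. The instance $D$ has two kinds of groups.

- For each vertex $v$, the group $g_v$ has $N$ votes $(A,a_v)$ for each $A\in H\setminus\{C\}$, and four votes $(C,a_v)$. The name of $g_{v_0}$ is $o$.
- For each edge $e$, the group $g_e$ has, for each endpoint $v$ of $e$, $N$ votes $(A,a_v)$ for each $A\in H\setminus\{C\}$, and $N$ votes $(C,c_v)$.

**Claim 1.** *In a resolved instance, each group is constant under each attribute of $H$. Groups with the same $B$-value have the same $C$-value.*

Suppose an $R$-tuple and an $S$-tuple of one group are equal on some $A\in H$ at some stage. They are then equal on $K\cup G\cup\{A\}$. This set is not closed, by (P3) and $|H|\ge2$. So some rule with head in $H$ links them, and they are equal on that head after the next step.

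By induction, they are equal on some attribute of $H$ in the final instance. By (F1) and (P3), they are then equal on all of $\mathcal A$. This applies to the pairs $(r_j,s_j)$, $(\ell_j,s_j)$ and $(\ell_j,s_{j+1})$, which connect the group. The second assertion follows from (F1) and (P2), applied to an $R$-tuple of one group and an $S$-tuple of the other. This proves Claim 1.

The *score* of a resolved instance is the number of positions under $H$ that have their original value. The MRIs are the resolved instances of maximum score. Call a pair (group, attribute in $H$) *major* unless it has the form $(g_v,C)$, and let $h$ be the number of major pairs. By Claim 1:

- a major pair contributes $N$ if its final value was voted for by that group under that attribute, and at most $3$ otherwise;
- the pair $(g_v,C)$ contributes $4$ if its final value is $a_v$, nothing if it is some $c_w$, and at most $3$ otherwise.

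Let $T$ be a minimum vertex cover, and assign each edge to an endpoint in $T$. The *class* of $v$ consists of $g_v$ and the groups of the edges assigned to $v$. Define $D_T$ by giving this class $a_v$ under $H\setminus\{C\}$. Under $C$, it gets $c_v$ if $v\in T$, and $a_v$ otherwise.

**Claim 2.** *$D_T$ is a resolved instance, with score $hN+4(n-|T|)$.*

We steer towards $D_T$. In $D$, the $S$-tuples have only private values under $H$. By Lemma 2, all blocks for attributes in $H$ lie inside groups, so the first step is well defined.

The tuples $r_j$ and $s_j$ differ exactly on $A_j$. Since $A_j$ is changeable and $M$ is loop-free, they are linked for $A_j$. Thus the first step gives every position $(r_j,A_j)$ its target value.

From then on, each position under $H$ holds either its target value or a private value of its group. Tuples in different classes are therefore dissimilar on every attribute of $H$. By Lemma 2, the blocks for these attributes stay inside classes, on which $D_T$ is constant. So (F3) applies, and the chase ends in a resolved instance.

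Each group has a vote under each attribute of $H$, and hence a position there that holds its target value. By Claim 1, the final instance is $D_T$. Its score follows from the contributions above. This proves Claim 2.

Now take any MRI. Its score is at least $hN$. If some major pair contributed at most $3$, the score would be at most $(h-1)N+3+4n<hN$. So every major pair has a value that was voted for.

Let $T'$ be the set of vertices $v$ for which the $C$-value of $g_v$ is some $c_w$. The group of an edge $e$ has $B$-value $a_v$ for an endpoint $v$ of $e$, and its $C$-value is some $c_w$. The group $g_v$ also has $B$-value $a_v$, so $v\in T'$ by Claim 1. Hence $T'$ is a vertex cover.

The score is at most $hN+4(n-|T'|)$, with equality only if $g_v$ has $C$-value $a_v$ for every $v\notin T'$. By Claim 2, $T'$ is a minimum cover and equality holds. It also follows that every $D_T$ is an MRI.

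If $v_0$ is in no minimum cover, then $v_0\notin T'$, and all tuples of $g_{v_0}$ equal $(o,\dots,o)$. This is (I). Otherwise, take a minimum cover $T\ni v_0$. In $D_T$, every tuple with $B$-value $o$ has $C$-value $c_{v_0}\neq o$. This is (II). □

### A.6 The reduction for $R=S$ and acyclic $M$

By (P4), $H=\{B,C\}$. We describe a tuple by its $(B,C)$-values, and call its $C$-value its *colour*. Choose distinct values $p$, $q$ and $a_v$ for $v\in V$, with $a_{v_0}=o$, and three distinct colours $o,1,2$. The groups are:

- for each vertex $v$, a group $g_v=\{(a_v,o)\}$, where $g_{v_0}$ is named $o$;
- for each edge $\{u,v\}$, $n+1$ *edge groups* $\{(a_u,1),(a_v,1)\}$;
- $n$ *helper groups* $\{(p,1),(q,1)\}$;
- $2n+1$ *anchors* $\{(p,2)\}$ and $2n+1$ anchors $\{(q,2)\}$.

Pinning a value with many anchors is a standard device; see, for example, [9]. The helpers serve to make certain blocks mixed, so that the chase is allowed to recolour them.

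By (P4) and Lemma 2, the following hold throughout any chase:

- The $B$-blocks are exactly the groups. In particular, one-tuple groups keep their $B$-value.
- Tuples with equal $B$-values are linked for $C$.
- Tuples from different groups are linked for $C$ only if their $B$-values are similar.

In a resolved instance, therefore, each group has a single $B$-value, and the $B$-value determines the colour. Put $\beta=(n+1)|E|+2n$.

*Every minimum vertex cover $T$ yields a resolved instance $D_T$ of cost $\beta+|T|$.* In the first step, give each edge group the $B$-value $a_v$ of an endpoint $v\in T$. Give the helpers values $a_v$ with $v\in T$, using each of these at least once. This is allowed, because all these $B$-blocks are mixed and $1\le|T|\le n$.

In the same step, colour all vertex and edge groups $o$, and all helpers and anchors $2$. This is allowed by (F2). Indeed, no $C$-block of $D$ meets both of these parts, each $C$-block in the first part contains a vertex tuple, and each in the second contains an anchor.

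After this step, the $C$-blocks are the classes of equal $B$-values. For $v\in T$, the block of $a_v$ contains colours $o$ and $2$, and in the second step we colour it $1$. No other block is mixed, and the result is stable. Each edge group costs $1$, each helper costs $2$, and each $g_v$ with $v\in T$ costs $1$.

*Every resolved instance of cost at most $\beta+n$ yields a vertex cover $T'$, and has cost at least $\beta+|T'|$.* Each edge group and each helper costs at least $1$. If the anchors of $p$ or of $q$ had a final colour other than $2$, the cost would be at least $(n+1)|E|+n+(2n+1)>\beta+n$. So they have colour $2$. A helper then costs $3$ if its $B$-value is $p$ or $q$, and at least $2$ otherwise.

Let $T'$ consist of the vertices $v$ for which $g_v$ does not have colour $o$. Suppose an edge $\{u,v\}$ has no endpoint in $T'$. Each of its $n+1$ groups costs $3$ if its $B$-value is $a_u$ or $a_v$, and at least $2$ otherwise. The total would then be at least $\beta+n+1$. Hence $T'$ is a vertex cover, and the cost is at least $\beta+|T'|$.

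Consequently, $T'$ is a minimum cover in every MRI, and every $D_T$ is an MRI. If $v_0$ is in no minimum cover, the tuple of $g_{v_0}$ is $(o,\dots,o)$ in every MRI, which is (I). If $v_0\in T$, all tuples of $D_T$ with $B$-value $o$ have colour $1$, which is (II). □

### A.7 The upper bound in Theorem 2

As observed in [7], the chase $D_0\mapsto D_1\mapsto\cdots$ of an acyclic set has bounded length. To see this, let $d(A)$ be the length of a longest path ending in $A$ in the attribute graph. We claim that $A$ does not change after $D_{d(A)}$.

If $d(A)=0$, then $A$ is unchangeable. If $d(A)=k>0$, then by induction the $A$-blocks are fixed from $D_{k-1}$ on. They are not mixed in $D_k$, and so never change again. Hence at most $|\mathcal A|$ steps occur.

A whole chase sequence can thus be guessed and verified in polynomial time. So it is in NP to decide whether there is a resolved instance of cost at most $k$, and also whether there is one that in addition falsifies $\mathcal Q[\bar a]$. Binary search finds the least cost with $O(\log|D|)$ queries, and one more query decides $\mathit{RA}(\mathcal Q,M)$.

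This completes the proof of Theorem 2. Corollary 1 follows from Theorems 1 and 2. □

### A.8 Proof of Proposition 2

Let $X=\mathit{LHS}(m_2)$, and suppose $m_2\in M'\subseteq M$. A changeable attribute derivable from $X\cap U$ using only MDs outside $M'$ is not non-inclusive wrt. $M'$. This follows by induction on the derivation: each attribute tested by the last MD used either belongs to $\mathit{LHS}(m_2)$, or is changeable and was derived earlier.

Let $Z$ be the closure of $X\cap U$ under $M\setminus\{m_2\}$. By (b), $B\notin Z$. Thus $Z$ does not contain $\mathit{LHS}(m_2)$. Nor does it contain $\mathit{LHS}(m_1)$, since $m_1\neq m_2$ by acyclicity, and $m_1$ would put $B$ into $Z$.

It follows that $Z=(X\cap U)^+$, and that $Z$ is derived without $m_1$ and $m_2$. By (a), $C\notin Z$. So the rule $X\to C$ violates reducibility. □

### A.9 Proof of Theorem 3

Each instance in a chase sequence has polynomial size, and a step can be verified in polynomial time. A nondeterministic machine can therefore search for a resolved instance of cost at most $k$, optionally falsifying $\mathcal Q[\bar a]$, in polynomial space. Savitch's theorem gives the upper bound.

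**The source problem.** A *network* has a finite set of *wires*, a set of *clauses* $(x_1,x_2,x_3;x)$ over wires, an initial set of wires $\Sigma_0$, and a wire $f\notin\Sigma_0$. It evolves by

$$\Sigma_{t+1}=\{x\mid \text{some clause }(x_1,x_2,x_3;x)\text{ has }x_1,x_2,x_3\in\Sigma_t\}.$$

For networks whose sequence is eventually constant, with limit $\Sigma_\infty$, it is PSPACE-hard to decide whether $f\in\Sigma_\infty$. To see this, take a deterministic polynomial-space machine that always halts, scanning a blank in its first cell, and then repeats its last configuration.

The wires are the pairs (cell, content), where the content of the scanned cell includes the state. The clauses give the next content of a cell from the contents of that cell and its two neighbours. The two end markers are kept by clauses $(x,x,x;x)$. Then $\Sigma_t$ is the configuration at time $t$. Let $f$ say that the first cell holds a blank and the accepting state.

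**The MDs.** The attributes are $P,P'$ and $L_i,J_i,Y_i$ for $i\in\mathbb Z_4$. The ten MDs are

$$L_i\to Y_i,\qquad J_iY_{i+1}Y_{i+2}Y_{i+3}\to Y_i,\qquad P\to P'Y_0Y_1Y_2Y_3,\qquad P'\to P.$$

The cycle on $P$ and $P'$ acts as a clock. It adapts the oscillating chase of [3, Example 4].

**The instance.** Entries not specified below are fresh, pairwise distinct values.

- There is an $S$-tuple $s_*$ with $L_i=*$ and $J_i=Y_i=1$ for all $i$.
- For each wire $x$, there are $S$-tuples $w_x,d_x$ and $R$-tuples $z_x^0,z_x^1$. The tuple $w_x$ has $L_i=x$ for all $i$. The other three have $Y_i=0$ for all $i$.
- Under $P$, the tuples $w_x,z_x^0$ have a value $p_x$, and $d_x,z_x^1$ have a value $p'_x$. Under $P'$, the tuples $w_x,z_x^1$ have $p_x$, and $d_x,z_x^0$ have $p'_x$. All the values $p_x,p'_x$ are distinct.
- For each clause $(x_1,x_2,x_3;x)$ and each $i$, there is an $R$-tuple with $J_i=1$, $L_i=x$, and $L_{i+k}=x_k$ for $k=1,2,3$.
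- A tuple whose $L_i$-value is a wire $x$ has $Y_i=1$ if $x\in\Sigma_0$, and $Y_i=0$ otherwise.

Let $m$ be the number of positions under changeable attributes so far. Add $m+1$ copies of an $R$-tuple $b$ with $L_0=f$ and $Y_0=0$. Add $2m+2$ copies of an $R$-tuple $b_*$ with $L_0=*$ and $Y_0=1$. Copies differ only in their identifiers.

For $x$ a wire or $*$, the *$i$-bundle* of $x$ is the set of tuples with $L_i=x$. It is connected through $w_x$ or $s_*$ by the rule $L_i\to Y_i$. So it has a single $Y_i$-value, written $\mathrm{val}_i(x)$, at every stage of every chase.

**Every chase propagates the active wires.** Extend a terminating chase $D_0\mapsto D_1\mapsto\cdots$ by repeating its last instance. We claim that if $x\in\Sigma_t$, then $\mathrm{val}_i(x)=\mathrm{val}_i(*)$ in $D_t$ for all $i$.

This holds for $t=0$. Suppose a clause puts $x$ into $\Sigma_{t+1}$. By induction, the tuple for this clause and $i$ agrees with $s_*$ in $D_t$ on $J_i,Y_{i+1},Y_{i+2},Y_{i+3}$. So the two agree on $Y_i$ in $D_{t+1}$, which proves the claim. In particular, if $f\in\Sigma_\infty$, then $\mathrm{val}_0(f)=\mathrm{val}_0(*)$ in every resolved instance.

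**Some chase follows the network exactly.** Read the superscripts of $z_x$ modulo 2. We maintain the following at stage $t$:

- $\mathrm{val}_i(*)=1$, and $\mathrm{val}_i(x)$ is $1$ for $x\in\Sigma_t$ and $0$ for the other wires;
- $d_x$ and $z_x^t$ have all $Y_i$-values $0$;
- $P$ and $P'$ are as initially, with $z_x^t,z_x^{t+1}$ in place of $z_x^0,z_x^1$;
- the fresh entries are unchanged.

The non-singleton $Y_i$-blocks are then of three kinds:

1. the pairs $\{d_x,z_x^{t+1}\}$;
2. for each $x\notin\Sigma_{t+1}$, the $i$-bundle of $x$ together with $z_x^t$;
3. one block consisting of the $i$-bundle of $*$ and, for all $x\in\Sigma_{t+1}$, the $i$-bundle of $x$ and $z_x^t$.

Blocks of the first two kinds contain the value $0$, and the last block contains $1$. By (F2), we can assign them these values.

The non-singleton $P$-blocks are $\{w_x,z_x^{t+1}\}$ and $\{d_x,z_x^t\}$. The non-singleton $P'$-blocks are $\{w_x,z_x^t\}$ and $\{d_x,z_x^{t+1}\}$. All are mixed. Give $p_x$ to those containing $w_x$, and $p'_x$ to those containing $d_x$. This establishes the invariant at stage $t+1$.

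Once $\Sigma_t=\Sigma_\infty$, perform the same step, but give $p_x$ to all four clock blocks of $x$. Afterwards, $d_x,z_x^0,z_x^1$ lie in the $Y_i$-block of $w_x$. This block is joined to that of $s_*$ exactly when $x\in\Sigma_\infty$. So at most one more step makes every block constant, without changing any $\mathrm{val}_i$. That step changes no links, and the result is stable.

In this resolved instance, the copies of $b_*$ are unchanged. The copies of $b$ are unchanged if $f\notin\Sigma_\infty$, and otherwise differ only under $Y_0$. Its cost is therefore at most $m$ in the first case, and at most $2m+1$ in the second.

**Conclusion.** If $f\notin\Sigma_\infty$, every MRI has cost at most $m$, and so leaves some copy of $b$ intact. Hence $b$ is a resolved answer to $R(\bar x)$.

If $f\in\Sigma_\infty$, every MRI has $\mathrm{val}_0(*)=1$, since otherwise all $2m+2$ copies of $b_*$ would be changed. It then has $\mathrm{val}_0(f)=1$, so $b$ is not a resolved answer. As PSPACE is closed under complement, the theorem follows. □
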